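# Distance-based Control of $\mathcal K_N$ Formations with the Fewest Virtual Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many virtual coordinates the equal-gain gradient law needs in order to steer a complete formation to its desired shape from almost all initial conditions. We consider $N\ge\max\{7,n+2\}$ single integrators in $\mathbb R^n$, $n\ge2$, and allow a penalty on the virtual coordinates. If the coordinates are allocated before the shape is known and every shape must be achievable, the minimum number is exactly $N-1$: only one agent can go without. If a null set of shapes may be discarded, up to $n+1$ agents can go without, and no more. For fixed $n$, some shapes need a number linear in $N$ even when they are known in advance. We also show that the $\mathcal K_4$ law of Park et al. has stable incorrect equilibria for some shapes, although it works for almost every pair of shape and virtual height.

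## I. Introduction

In distance-based formation control, agents without a common reference frame reach a prescribed shape by regulating their mutual distances. The standard gradient law stabilizes an infinitesimally rigid shape locally [1]. It can fail globally even on a complete graph, because its potential can have incorrect local minima [2], [3].

Park, Sun, Trinh, Anderson, and Ahn [4] proposed a remedy for four agents in the plane. One agent maintains a virtual height while the other three stay *locked* on the plane, so that the formation imitates a tetrahedron. The idea was extended to $\mathcal K_N$ in [5] by means of a virtual simplex, which takes on the order of $N^2$ virtual coordinates in a fixed dimension.

Meanwhile, the same potential has been studied with all points free to move in a larger space [3], [6]. Yan and Zhao [7] recently proved that one extra dimension removes all incorrect local minima. This does not by itself solve the control problem, since the limit can be tilted out of the physical space and then projects to a wrong shape. Nor does it cover locked agents.

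Every virtual coordinate has to be stored and transmitted. Consequently, it is natural to ask *how many agents can remain locked*. For the laws defined in Section II, with $n\ge2$ and $N\ge\max\{7,n+2\}$, we obtain the following answers.

- To achieve every shape, one agent can be locked but two cannot, however many virtual coordinates the others have. One coordinate per remaining agent suffices, with a small shape-dependent penalty (Theorems 1 and 2).
- To achieve almost every shape, $n+1$ agents can be locked but $n+2$ cannot (Theorem 3).
- If the locked agents are chosen after the shape is known, an open set of shapes still requires at least $N/19-O(n)$ unlocked agents (Theorem 4).

Theorem 1 builds on [7]. The lower bounds start from the reflection example of [3], which has no virtual coordinates and is cured by an extra dimension. Our task is to find obstructions that survive every design of the virtual coordinates of the other agents.

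Section II defines the class of laws. Section III gives the convergent laws, and Section IV studies several locked agents. Section V returns to the $\mathcal K_4$ law, and Section VI concludes.

## II. Background knowledge

We use the following notation:

- $\|\cdot\|$: the Euclidean or Frobenius norm
- $\mathbf 1_i$, $\mathbf 1_{\mathcal A}$, $\mathbf 1$: the indicator vectors in $\mathbb R^N$ of agent $i$, of a set $\mathcal A$, and of all agents
- $H$, $\nu$: the hyperplane $x_n=0$ of $\mathbb R^n$ and its unit normal

### A. $\mathcal K_N$ formation with virtual coordinates

Throughout, $n\ge2$ and $N\ge n+2$. Agent $i$ is a single integrator with position $p_i\in\mathbb R^n$, and every pair of agents is an edge. A *target* $\bar p$ consists of $N$ distinct points affinely spanning $\mathbb R^n$. Put $d_{ij}=\|\bar p_i-\bar p_j\|$.

A *lift* consists of linear subspaces $W_i\subseteq\mathbb R^k$, desired virtual positions $\bar w_i\in W_i$, and a real-analytic penalty $\Phi\ge0$ on $\prod_iW_i$ with $\Phi(\bar w)=0$. Agent $i$ has state $q_i=(p_i,w_i)\in\mathbb R^n\times W_i$, and it is *locked* if $W_i=\{0\}$. With $\bar q_i=(\bar p_i,\bar w_i)$, define

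$$e_{ij}=\|q_i-q_j\|^2-\|\bar q_i-\bar q_j\|^2,\qquad F=\tfrac14\|e\|^2=\tfrac14\sum_{i<j}e_{ij}^2 .$$

The control law is

$$\dot q=-\nabla V,\qquad V=F+\Phi(w). \tag{1}$$

The law of [4] has $N=4$, $n=2$, three locked agents, $W_4=\mathbb R$, $\bar w_4=\alpha>0$, and $\Phi=0$.

A lift *achieves* $\bar p$ if, for almost all initial states, $\|p_i-p_j\|\to d_{ij}$ for all $i,j$. An *allocation* is a list $m=(m_1,\dots,m_N)$ of nonnegative integers. It is *sufficient* for $\bar p$ if some lift with $\dim W_i\le m_i$ achieves $\bar p$. The lift may depend on $\bar p$.

Let $P,\bar P,Q,\bar Q$ be the matrices with rows $p_i^\top,\bar p_i^\top,q_i^\top,\bar q_i^\top$, and let

$$\Omega=\sum_{i<j}e_{ij}(\mathbf 1_i-\mathbf 1_j)(\mathbf 1_i-\mathbf 1_j)^\top .$$

The unconstrained gradient of $F$ is $\Omega Q$, and

$$\|e\|^2=\operatorname{tr}(Q^\top\Omega Q)-\operatorname{tr}(\bar Q^\top\Omega\bar Q). \tag{2}$$

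If $u$ is a unit vector with $Qu=0$, then for every $v\in\mathbb R^N$,

$$\tfrac{d^2}{dt^2}F(Q+tvu^\top)\big|_{t=0}=v^\top\Omega v . \tag{3}$$

These identities underlie the usual treatment of degenerate equilibria [3], [8].

### B. Known results

A *second-order point* of a function is a critical point with positive semidefinite Hessian.

**Lemma 1** ([9]–[11]). *For the gradient flow of a real-analytic function:*

*(a) every bounded trajectory converges to a critical point;*

*(b) the initial states whose trajectories converge to critical points that are not second-order form a null set;*

*(c) every local minimizer is Lyapunov stable.*

Under (1), $V$ is nonincreasing and the physical centroid is constant. Hence trajectories are bounded if some agent is locked or $\Phi$ is coercive. In that case almost every trajectory converges to a second-order point.

**Lemma 2** ([7, Theorem 2.1]). *Let $d_{ij}$ be the distances between $N$ points of $\mathbb R^n$. Then $\sum_{i<j}(\|q_i-q_j\|^2-d_{ij}^2)^2$, as a function of unconstrained $q_1,\dots,q_N\in\mathbb R^{n+1}$, vanishes at each of its second-order points.*

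## III. $\mathcal K_N$ formation with at most one locked agent

### A. Equations of motion and control law

Lock agent 1, so that $z_1=0$, and give every other agent a coordinate $z_i$ on a common virtual axis. Take $\bar w=0$ and $\Phi=\frac\varepsilon2\|z\|^2$. (Penalties on extra dimensions are also used in multidimensional scaling [12].) Then $Q=[P\;\,z]$, and (1) reads

$$\dot p_i=\sum_{j\ne i}e_{ij}(p_j-p_i),\qquad \dot z_i=\sum_{j\ne i}e_{ij}(z_j-z_i)-\varepsilon z_i, \tag{4}$$

where the second equation applies to $i\ge2$.

**Remark 1.** Each agent needs only relative positions in its own frame and the transmitted scalars $z_j$.

### B. Stability analysis

**Lemma 3.** *For every target there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the potential of (4) vanishes at all its second-order points.*

*Proof.* Consider a second-order point, and translate so that $p_1=\bar p_1=0$. The letter $C$ denotes constants depending only on the target.

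The equilibrium equations say that $\Omega P=0$ and that $\Omega z+\varepsilon z$ is a multiple of $\mathbf 1_1$. Multiplying the latter by $P^\top$ and by $z^\top$ gives $P^\top z=0$ and $z^\top\Omega z=-\varepsilon\|z\|^2$. Thus (2) becomes

$$\|e\|^2+\varepsilon\|z\|^2=-\operatorname{tr}(\bar P^\top\Omega\bar P). \tag{5}$$

The right side is linear in $e$, so $\|e\|\le C$. Since $\|q_i\|^2=d_{1i}^2+e_{1i}$, also $\|Q\|\le C$.

For a unit vector $u\in\mathbb R^n$, rotate the formation by an angle $\theta$ in the plane of $u$ and the virtual axis. This preserves $F$ and fixes agent 1. The penalty becomes

$$\tfrac\varepsilon2\left(\|z\|^2\cos^2\theta+\|Pu\|^2\sin^2\theta\right).$$

The second-order condition therefore gives $\|Pu\|\ge\|z\|$ for all such $u$. As $P^\top z=0$, it follows that $\|z\|^2$ is the $(n+1)$th largest eigenvalue of $QQ^\top$.

The matrix $QQ^\top-\bar P\bar P^\top$ has entries $(e_{1i}+e_{1j}-e_{ij})/2$, with $e_{ii}=0$, and $\bar P\bar P^\top$ has rank $n$. Weyl's inequality gives $\|z\|^2\le C\|e\|$, and hence $\|PP^\top-\bar P\bar P^\top\|\le C\|e\|$.

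Let $\Pi$ be the orthogonal projector onto $\ker P^\top$. Then

$$\Pi\bar P=\Pi(\bar P\bar P^\top-PP^\top)\bar P(\bar P^\top\bar P)^{-1},$$

so $\|\Pi\bar P\|\le C\|e\|$. Since $\Omega=\Pi\Omega\Pi$, equation (5) yields

$$\|e\|^2+\varepsilon\|z\|^2\le C\|e\|^3 .$$

Thus a second-order point with $V>0$ has $\|e\|\ge1/C$, uniformly in $\varepsilon$.

Suppose such points exist along a sequence $\varepsilon\to0$. A subsequence converges to a point with $e\neq0$ that is second-order for $F$ restricted to $\{z_1=0\}$. Because $F$ is invariant under translation along the virtual axis, the point is also second-order without this restriction. This contradicts Lemma 2. ∎

**Theorem 1.** *For every target and every $0<\varepsilon<\varepsilon_0(\bar p)$, the law (4), which uses $N-1$ virtual coordinates, achieves the target. Almost every trajectory converges exponentially.*

*Proof.* By Lemmas 1 and 3, almost every trajectory converges to the manifold on which $z=0$ and $p$ is congruent to $\bar p$. There, the Hessian form in a direction $(u,\zeta)$ is

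$$2\sum_{i<j}\big((p_i-p_j)^\top(u_i-u_j)\big)^2+\varepsilon\|\zeta\|^2 .$$

A complete framework that spans $\mathbb R^n$ is infinitesimally rigid, so the kernel is exactly the tangent space of the manifold. The manifold is therefore locally exponentially attractive. ∎

### C. A law without a small parameter

The proof above does not compute $\varepsilon_0$. One more coordinate removes the need for it, and also for Lemma 2. Give each agent its own virtual axis, as in the extended Euclidean model of psychometrics [13]. Take $w_i=z_i\mathbf 1_i$, $\bar w_i=\alpha\mathbf 1_i$, and $\Phi=\frac12\sum_is_i^2$, where $s_i=z_i^2-\alpha^2$. Then $e_{ij}=\|p_i-p_j\|^2-d_{ij}^2+s_i+s_j$ for $i\ne j$.

**Proposition 1.** *For every $\alpha>0$, this lift achieves every target, and almost every trajectory converges exponentially.*

*Proof.* Let $\mu_i=\Omega_{ii}+2s_i$. Then $\partial V/\partial z_i=\mu_iz_i$, and $\partial^2V/\partial z_i^2=\mu_i$ when $z_i=0$. At a second-order point we thus have $\Omega P=0$, $\mu_i\ge0$, and $\mu_is_i=-\alpha^2\mu_i$.

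Center $P$ and $\bar P$, and put $J=I-\mathbf 1\mathbf 1^\top/N$. Expanding $\Omega=J\Omega J$, as in [3, eq. (3)], gives

$$2PP^\top-\Omega=2\bar P\bar P^\top-J\operatorname{diag}(\mu)J .$$

The right side has at most $n$ positive eigenvalues. If $\operatorname{rank}P=n$, the left side already has $n$ of them on the range of $P$, so $\Omega\succeq0$. If $\operatorname{rank}P<n$, then (3) gives $\Omega\succeq0$. In both cases, by (2),

$$4V=\|e\|^2+2\sum_is_i^2=-\operatorname{tr}(\bar P^\top\Omega\bar P)-\alpha^2\sum_i\mu_i\le0 .$$

Hence $s=0$ and $p$ is congruent to $\bar p$. The Hessian of $\Phi$ is positive definite there, so we conclude as in Theorem 1. ∎

## IV. $\mathcal K_N$ formation with several locked agents

### A. Achieving every target

Suppose that agents $a,b$ are locked and that $d_{aj}=d_{bj}$ for all $j\ne a,b$. Let $e^\circ$ be the vector with entry $-d_{ab}^2$ on the edge $\{a,b\}$ and zeros elsewhere. Call a state *folded* if $e=e^\circ$ and $\Phi=0$. Put

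$$c=\tfrac12(p_a+p_b),\qquad G(p)=\sum_{j\ne a,b}(p_j-c)(p_j-c)^\top .$$

**Lemma 4.** *Under these assumptions, every state with $G\succeq gI$, $g>0$, satisfies*

$$\|e\|^2\ge d_{ab}^4+\left(1-d_{ab}^2/g\right)\|e-e^\circ\|^2 . \tag{6}$$

*A folded state with $G\succ d_{ab}^2I$ is a stable equilibrium. If one exists, the lift does not achieve the target.*

*Proof.* Let $x=p_a-p_b$. Since $e_{ab}-e^\circ_{ab}=\|x\|^2$,

$$\|e\|^2=d_{ab}^4-2d_{ab}^2\|x\|^2+\|e-e^\circ\|^2 .$$

The virtual coordinates cancel in the difference $e_{aj}-e_{bj}=2x^\top(c-p_j)$. Therefore

$$\|e-e^\circ\|^2\ge\tfrac12\sum_{j\ne a,b}(e_{aj}-e_{bj})^2=2x^\top Gx\ge2g\|x\|^2,$$

which proves (6).

Near a folded state with $G\succ d_{ab}^2I$, inequality (6) gives $4V\ge d_{ab}^4$, with equality at that state. By Lemma 1(c), all trajectories starting sufficiently near it keep $\|p_a-p_b\|<d_{ab}/2$. ∎

Following [3], for $N\ge7$ we define a *mirror target* $p^*$. Put $p_a^*=\nu$ and $p_b^*=-\nu$. Place the other agents at distinct points of $H$ with centroid $0$, spread so that $\sum_{j\ne a,b}p_j^*p_j^{*\top}\succ4I$ on $H$. This is possible because $N-2\ge n$.

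Let $p^\circ$ be obtained from $p^*$ by moving agent $b$ to $\nu$. Then

$$G(p^\circ)=\sum_{j\ne a,b}p_j^*p_j^{*\top}+(N-2)\nu\nu^\top\succ4I . \tag{7}$$

**Theorem 2.** *Let $N\ge\max\{7,n+2\}$. An allocation is sufficient for every target if and only if at most one $m_i$ is zero. In particular, the least total number of virtual coordinates in such an allocation is $N-1$.*

*Proof.* Sufficiency is Theorem 1. If $m_a=m_b=0$, take a mirror target. For any lift within the allocation, the state $(p^\circ,\bar w)$ is folded. By (7) and Lemma 4, the lift fails. ∎

### B. Achieving almost every target

Mirror targets form a null set. We next show that discarding a null set allows a whole simplex to be locked.

**Lemma 5.** *Lock agents $1,\dots,n+1$, let $W_i=\mathbb R^{N-n-1}$ for the others, and let $\Phi=0$. For almost every $(\bar p,\bar w)$, this lift achieves $\bar p$.*

*Proof.* Translate so that $q_1=\bar q_1=0$. Let $X$ and $\bar X$ be the Gram matrices of the other $N-1$ points of $q$ and $\bar q$. Let $S$ be $\Omega$ without its first row and column. Then $S=\mathcal L(X-\bar X)$ for a fixed linear bijection $\mathcal L$ of the symmetric matrices. Writing $X_0$ for the leading $n\times n$ block of $X$, define

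$$\mathcal B=\{X-\mathcal L^{-1}(S):\ X\succeq0,\ SX=0,\ \operatorname{rank}X_0<\min(n,\operatorname{rank}X)\}.$$

The positive semidefinite matrices of rank $\rho$ form a manifold of codimension $(N-1-\rho)(N-\rho)/2$. This number is also the dimension of the space of symmetric $S$ with $SX=0$. The condition on $X_0$ selects a nowhere dense semialgebraic subset of that manifold. Hence $\mathcal B$ is semialgebraic of positive codimension, and it lies in the zero set of a nonzero polynomial.

The matrix $\bar X$ is polynomial in $(\bar p,\bar w)$, and it takes every positive definite value by Cholesky factorization. So for almost every $(\bar p,\bar w)$, we have $\bar X\notin\mathcal B$ and the points $\bar p_1,\dots,\bar p_{n+1}$ are affinely independent.

Fix such a pair and a second-order point $q$ of $V$. Let $Z=\operatorname{span}(p_2,\dots,p_{n+1})$. We claim that $\Omega Q=0$ and $\Omega\succeq0$.

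Suppose first that $Z=\mathbb R^n$. By Gram–Schmidt, every nearby unconstrained configuration in $\mathbb R^{N-1}$ is carried to a state respecting the locks by a rigid motion. This motion depends smoothly on the configuration and is the identity at $q$. Thus $q$ is a second-order point of the unconstrained $F$, and $\Omega Q=0$. If $\operatorname{rank}Q=N-1$, then $\Omega=0$. Otherwise (3) gives $\Omega\succeq0$.

Suppose next that $Z\ne\mathbb R^n$. Choose a physical unit vector $u\perp Z$ and any virtual unit vector $h$. Rotation in the plane of $u$ and $h$ fixes the locked agents and preserves $V$. Its tangent $\tau$ satisfies $\tau^\top(\nabla^2V)\tau=0$, so $(\nabla^2V)\tau=0$ by semidefiniteness.

The rows $f_i$ of $\Omega Q$ rotate with the formation. The derivative of $u^\top f_i$ along the rotation is $\pm h^\top f_i$, and it is a component of $(\nabla^2V)\tau$. So the virtual components of each $f_i$ vanish. The physical ones vanish because $q$ is an equilibrium.

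Hence $\Omega Q=0$ and $SX=0$. Since $\bar X\notin\mathcal B$ and $\operatorname{rank}X_0=\dim Z<n$, we get $\operatorname{rank}X=\dim Z$. All $q_i$ therefore lie in $Z$, so $Qu=0$. The direction $u$ is available to every agent, and (3) proves the claim.

Now (2) gives $e=0$, so an orthogonal map carries $\bar q$ to $q$. It preserves $\mathbb R^n$, which the locked agents span, and hence commutes with the projection onto $\mathbb R^n$. Thus $p$ is congruent to $\bar p$, and Lemma 1 completes the proof. ∎

**Theorem 3.** *Let $N\ge\max\{7,n+2\}$. For any $n+1$ agents, some allocation gives them no virtual coordinates and is sufficient for almost every target. If $n+2$ of the $m_i$ are zero, then $m$ is insufficient for a nonempty open set of targets.*

*Proof.* The first statement follows from Lemma 5 and Fubini's theorem.

For the second, let $a$, $b$, and a set $\mathcal A$ of $n$ further agents be locked. Choose a mirror target $p^*$ in which $\mathcal A$ affinely spans $H$. For any lift within the allocation, let $e^*$ denote the errors relative to $(p^*,\bar w)$.

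The agents in $\mathcal A\cup\{a\}$ have squared distances $d_{ij}^{*2}+e^*_{ij}$. When $e^*$ is near $e^\circ$, they form a nondegenerate simplex. Every other position $p_j$ then solves the nonsingular linear system

$$\|p_j-p_i\|^2-\|p_j-p_a\|^2=d_{ij}^{*2}-d_{aj}^{*2}+e^*_{ij}-e^*_{aj},\qquad i\in\mathcal A,$$

in which no virtual coordinate appears. Thus, near $e^\circ$, the vector $e^*$ determines $p$ up to congruence, continuously and independently of the lift.

By (7), there are $r\in(0,1)$ and $g>4$, independent of the lift, such that $\|e^*-e^\circ\|\le r$ implies $G\succeq gI$. By (6), there is $\eta\in(0,1)$, also independent of the lift, such that

$$\|e^*-e^\circ\|=r\quad\Longrightarrow\quad\|e^*\|\ge4+2\eta .$$

Now take any target whose vector of squared distances is at distance less than $\eta$ from that of $p^*$, and any lift within the allocation. Its errors satisfy $\|e-e^*\|<\eta$ at every state. Hence $2\sqrt V<4+\eta$ near $(p^\circ,\bar w)$, whereas $2\sqrt V>4+\eta$ whenever $\|e^*-e^\circ\|=r$.

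Trajectories starting near $(p^\circ,\bar w)$ therefore keep $\|e^*-e^\circ\|<r$. Along them $\|p_a-p_b\|^2<1$, while $d_{ab}^2>3$. ∎

### C. Allocations chosen for a known target

A designer who knows the target could unlock the two critical agents. We therefore use a target with many such agents.

**Theorem 4.** *Let $\ell\ge0$ be an integer and $N\ge19\ell+2n+16$. There is a nonempty open set of targets, none of which is achieved by any lift with at most $\ell$ unlocked agents.*

*Proof.* We first use a configuration $\bar p$ with repeated points, and perturb it at the end. Place $\ell+2$ agents at $\nu$. Place the others in pairs $\pm Lx_r\in H\cong\mathbb R^{n-1}$, where any $n-1$ of the $x_r$ are linearly independent. If one agent is left over, place it at $0$.

Whichever agents are unlocked, two agents $a,b$ at $\nu$ are locked. Let $\mathcal A$ be the union of the pairs with both members locked. Its size satisfies

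$$K\ge N-3\ell-3\ge16\ell+2n+13 .$$

Let $Y\in\mathbb R^{N\times(n-1)}$ have rows $\pm x_r^\top$ on $\mathcal A$ and zero rows elsewhere. Then $Y^\top Y\succ0$. For $i\in\{a,b\}$, define

$$B_i=\big[\,Y\;\;\ \mathbf 1_i-\mathbf 1_{\mathcal A}/K\,\big],\qquad \chi(p)=\det(B_a^\top PP^\top B_b).$$

The columns of $B_i$ sum to zero, so $\chi$ is a continuous function of the physical distances. Since $\bar P^\top B_i=\operatorname{diag}(LY^\top Y,1)$, we have $\chi(\bar p)>0$.

Let $p^\circ$ be obtained by moving $b$ to $-\nu$. Then $\chi(p^\circ)<0$ and $4V(p^\circ,\bar w)=16(\ell+1)$.

At a state with $\chi=0$, there are $i\in\{a,b\}$ and a unit vector $(\xi,t)\in\mathbb R^{n-1}\times\mathbb R$ such that $v=B_i(\xi,t)$ satisfies $P^\top v=0$. This $v$ sums to zero and is supported on locked agents, so

$$\sum_{j<j'}v_jv_{j'}e_{jj'}=\|\bar P^\top v\|^2-\|P^\top v\|^2=\|\bar P^\top v\|^2 .$$

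By the Cauchy–Schwarz inequality,

$$4V\ge\beta:=\min_{i,\,(\xi,t)}\frac{\|\bar P^\top v\|^4}{\sum_{j<j'}v_j^2v_{j'}^2}.$$

Here $\|\bar P^\top v\|^2=t^2+L^2\|Y^\top Y\xi\|^2$, and the denominator is positive and independent of $L$. As $L\to\infty$, the minimizing $\xi$ tends to zero, and

$$\beta\to\Big(\frac1K+\frac{K-1}{2K^3}\Big)^{-1}>K-\frac12>16(\ell+1).$$

Fix $L$ so that $\beta>16(\ell+1)$ for each of the finitely many choices of $\mathcal A,a,b$. Trajectories starting near $(p^\circ,\bar w)$ then keep $\chi<0$, so their distances cannot converge to the desired ones.

Finally, hold $B_a$, $B_b$, and $p^\circ$ fixed. The quantities $\chi(\bar p)$, $\beta$, and $V(p^\circ,\bar w)$ are continuous in $\bar p$ and do not otherwise depend on the lift. The strict inequalities thus persist in a neighborhood of $\bar p$, which contains an open set of targets. ∎

## V. Example

We apply Lemma 4 to the law of [4]. Consider the rhombus

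$$\bar p_1=(0,1),\quad\bar p_2=(2,0),\quad\bar p_3=(0,-1),\quad\bar p_4=(-2,0),$$

and let $\alpha^2>8$. Choose $y$ and $z\ne0$ with $y^2+z^2=16/5+\alpha^2$ and $y^2>56/5$. At the state

$$p_1=p_3=(0,0),\qquad p_2=(\sqrt5,0),\qquad q_4=(-3/\sqrt5,\,y,\,z),$$

all errors vanish except $e_{13}=-4$. With $\{a,b\}=\{1,3\}$,

$$G-4I=\begin{bmatrix}14/5&-3y/\sqrt5\\-3y/\sqrt5&y^2-4\end{bmatrix}$$

has determinant $y^2-56/5>0$ and is positive definite. The state is therefore a stable incorrect equilibrium, and an open set of initial states never reaches the rhombus. Rescaling gives such a target for every $\alpha>0$.

Thus Theorems 1 and 2 of [4] do not hold for all targets. The proof of Lemma 2 there assumes that each small perturbation of the free tetrahedron is congruent to a small perturbation of the locked one. This can fail when the base is degenerate. Our Lemma 5, with $N=4$ and $n=2$, recovers the convergence claim for almost every pair $(\bar p,\alpha)$.

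## VI. Conclusion

For $n\ge2$ and $N\ge\max\{7,n+2\}$, we found the largest number of agents that can be locked in advance under (1). It is one if every target must be achieved, and $n+1$ if almost every target must be achieved. In the first case, the least number of virtual coordinates is exactly $N-1$. In the second it lies between $N-n-1$ and $N-1$, and we have not determined its exact value.

The lower bounds concern the complete graph and laws of the form (1). Unequal gains, incomplete graphs, and the best constant in Theorem 4 are left for future work.
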